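# Market Shares and the Price of Anarchy in Atomic Splittable Flow Over Time Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the atomic splittable flow over time games of Adamik and Sering, $k$ players route flow through deterministic queues, observe the current exit times, and try to deliver as much of their own flow as possible before a deadline. We ask what a market share is worth. If a player controls a fraction $a$ of the supply, which fraction of the maximum flow over time can she obtain by responding to her competitors' strategies? We consider a common source and sink in acyclic networks whose paths have at most $L$ edges. If the competitors' strategies are continuous in the exit times, the worst-case answer is exactly $a/(1+L(1-a))$. On parallel edges this holds without continuity. For general $L$ and without continuity, the fraction is at least $1-(1-a)^{1/(L+1)}$. We also construct inefficient pure Nash equilibria. The price of anarchy turns out to be exactly $1+L(1-1/k)$ for continuous strategies, and without this restriction its supremum over all $k$ is $L+1$. On parallel edges it is $2-1/k$, which corrects the published value of $1$.

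## 1 Introduction

When a few navigation services or freight companies steer most of the traffic in a network, each of them influences the queues that the others meet. Adamik and Sering [1] model this by *atomic splittable flow over time games*. Every player receives flow at a constant rate, splits it at the nodes according to the current congestion, and is paid the volume of her flow that arrives before a time horizon $H$.

For parallel edges, they exhibit a Nash equilibrium in which a player with a fraction $a$ of the supply delivers the fraction $a$ of the system optimum. This raises the question of how much of that proportional share she can claim when her competitors behave differently. Lower bounds on this quantity hold in every Nash equilibrium, so they also bound the *price of anarchy*.

The following example shows that she cannot claim all of it. Two players have supply rate $1$ each, and $H=11$. There is a fast edge with transit time $1$ and capacity $1/10$, and a parallel slow edge with transit time $10$ and capacity $2$. Both players use the fast edge while its exit time is below $H$, and the slow edge afterwards. Each of them delivers one unit.

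Either player alone fills the fast edge by time $1$, and the slow edge is useless after time $1$. Hence no deviation yields more than one unit, and the profile is a Nash equilibrium of value $2$. The optimum is $2.9$.

This contradicts [1, Theorem 6], according to which the price of anarchy on parallel edges is $1$. The proof given there moves flow of one player away from a queue and treats the other inflows as fixed. In the example, the competitor sees the shorter queue and refills it. Such reactions are the main difficulty throughout this paper.

**Related work.** Maximum flows over time go back to Ford and Fulkerson [6], and deterministic queues to Vickrey [12]. Koch and Skutella [9] studied *Nash flows over time*, in which every infinitesimal particle minimizes its arrival time. They showed that the price of anarchy for throughput is unbounded. For the makespan, Bhaskar et al. [2] and Correa et al. [5] obtained the factor $e/(e-1)$ when the capacities or the inflow rate may be reduced.

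Apart from [1], the closest work is due to Oosterwijk, Schmand and Schröder [11], whose particles choose a cheapest path that meets a deadline. Their throughput price of anarchy is exactly $2$ on parallel paths, and it can grow linearly with the length of a series-parallel network. Their players are infinitesimal, so neither market shares nor reactions to a deviation arise. For static atomic splittable games, Cominetti, Correa and Stier-Moses [4] bounded the inefficiency in terms of the Herfindahl index, the sum of the squared market shares. This index appears here as well.

We use several known ideas. Copying a competitor's strategy occurs in [1, Theorem 1]. The externality of a queuing particle lasts until the queue is empty, an observation familiar from system-optimal traffic assignment [7]. Continuity of network loading is treated in [3]. Lines of decreasing capacities with an exit at every node are known bad examples for Nash flows over time; see [10].

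**Contribution and overview.** Section 2 recalls the model. All results concern pure strategies, a common source and sink, and acyclic networks with at most $L$ edges on any path. In Section 3 we settle parallel edges, where one fixed strategy secures the fraction $a/(2-a)$ of the optimum.

Section 4 constructs two responses for general $L$. The first combines an optimal flow with imitation and approaches the fraction $1-(1-a)^{1/(L+1)}$ against arbitrary strategies. The second comes from a fixed point argument and approaches $a/(1+L(1-a))$ against strategies that are continuous in the exit times. In Section 5 we show that the latter bound is tight, even for exact Nash equilibria of equal players. Theorem 11 collects the consequences for the price of anarchy, and Section 6 lists what remains open.

## 2 Atomic Splittable Flow Over Time Games

We use the model of [1] with information on exit times. We write $y_+=\max\{y,0\}$. Integrals without limits run over $[0,H]$, and statements about rates hold almost everywhere.

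**Game setting.** Let $G=(V,E)$ be an acyclic directed graph with source $s$ and sink $t\ne s$, in which every node lies on an $s$-$t$-path. Edge $e$ has transit time $\tau_e>0$ and capacity $\nu_e>0$. The edges leaving and entering $v$ form the sets $\delta^+_v$ and $\delta^-_v$. The *height* $h(v)$ is the largest number of edges on a $v$-$t$-path, and $L=h(s)$ is the *depth*. Depth $1$ means parallel edges.

There are $k\ge2$ players, and player $j$ has supply rate $d_j>0$ at $s$. After scaling supplies and capacities we have $\sum_j d_j=1$, so $d_j$ is her *market share*. The index $-j$ denotes the sum over her competitors.

**Flow dynamics.** The in- and outflow rates of player $j$ on edge $e$ are $f^+_{e,j}$ and $f^-_{e,j}$. Capital letters denote cumulative flows, and omitting the player denotes the sum over all players. The queue length and the exit time are
$$z_e(\theta)=F_e^+(\theta)-F_e^-(\theta+\tau_e),\qquad T_e(\theta)=\theta+\tau_e+z_e(\theta)/\nu_e .$$
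The outflow rate $f_e^-(\theta+\tau_e)$ equals $\nu_e$ if $z_e(\theta)>0$, and $\min\{f_e^+(\theta),\nu_e\}$ otherwise. Equivalently,
$$z_e(\theta)=\max_{0\le\vartheta\le\theta}\big(F_e^+(\theta)-F_e^+(\vartheta)-\nu_e(\theta-\vartheta)\big).\tag{1}$$
The function $T_e$ is Lipschitz and non-decreasing. Moreover $\nu_eT_e'\ge f_e^+$, with equality when $f_e^+\ge\nu_e$. Queues are first-in first-out, that is,
$$F^-_{e,j}(T_e(\theta))=F^+_{e,j}(\theta),\qquad\text{and hence}\qquad f^-_{e,j}(T_e(\theta))\,T_e'(\theta)=f^+_{e,j}(\theta).\tag{2}$$
The arrival rate of player $j$ at $v\neq s$ is $A_{v,j}=\sum_{e\in\delta_v^-}f^-_{e,j}$, and $A_{s,j}=d_j$. All rates are at most $M=1+\sum_e\nu_e$. Her payoff is $\rho_j=\int A_{t,j}$.

**Strategies.** Given the time $\theta$ and the vector $T$ of exit times, a strategy specifies proportions $g_{e,j}(\theta,T)\ge0$ that sum to $1$ over $\delta_v^+$ for each $v\ne t$. The flow satisfies
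$$f^+_{e,j}(\theta)=g_{e,j}(\theta,T(\theta))\,A_{v,j}(\theta)\qquad\text{for }e\in\delta_v^+.\tag{3}$$
All strategies are *right-Lipschitz*. We take this to mean that every point $I=(\theta,T)$ has a box $I+[0,\varepsilon]^{1+|E|}$ on which the strategy is Lipschitz. This is the property used in the Picard–Lindelöf argument of [1, Theorem 2], by which every such profile induces a unique flow. Applied to shorter horizons, that theorem also shows that the flow up to time $\theta$ depends only on the strategies up to time $\theta$.

We call a strategy *continuous* if, in addition, it is continuous in $T$ for every fixed $\theta$. Jumps in $\theta$ are allowed.

For fixed strategies of the competitors, let $\rho_j^*$ be the supremum of $\rho_j$ over all strategies of player $j$. A profile is a *Nash equilibrium* if $\rho_j=\rho_j^*$ for all $j$.

**System optimum.** Let $\mathrm{OPT}$ be the value of a maximum flow over time with supply rate at most $1$. We assume $\mathrm{OPT}>0$. By [6], this value is attained by a flow $x$ that never waits. It has inflow rates $0\le x_e\le\nu_e$, which vanish outside $[0,H-\tau_e)$. Its rate through a node is
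$$X_v(\theta)=\sum_{e\in\delta_v^+}x_e(\theta)\quad(v\ne t),\qquad X_v(\theta)=\sum_{e\in\delta_v^-}x_e(\theta-\tau_e)\quad(v\neq s),$$
with $X_s\le1$ and $\int X_t=\mathrm{OPT}$. The *price of anarchy* of a class of games is the supremum of $\mathrm{OPT}/\sum_j\rho_j$ over its games and their Nash equilibria.

## 3 Parallel-Edge Networks

We first extend the introductory example and make its strategies continuous. For $\varepsilon>0$ let
$$\gamma(y)=\min\big\{1,\sqrt{y_+/\varepsilon}\big\},\qquad\text{so that}\qquad\int_0^y\frac{\mathrm d\zeta}{\gamma(\zeta)}\le y+\varepsilon\quad\text{for }y\ge0.\tag{4}$$
Thus a quantity $R$ that starts at $y$ and decreases at rate at least $b\gamma(R)$ reaches zero within time $(y+\varepsilon)/b$. For $\lambda>0$, the function $T\mapsto\gamma(y-\lambda T)$ is continuous. It is also right-Lipschitz, because it vanishes to the right of its only singular point.

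**Theorem 1.** *Given any market shares, let $b=1-\max_jd_j$ and $0<\varepsilon<b$. There is a game on two parallel edges with $\mathrm{OPT}\ge1+b-2\varepsilon$ that has a Nash equilibrium in continuous strategies with total payoff $1$.*

*Proof.* Let $H=b/\varepsilon$. Edge $e$ has capacity $\varepsilon$ and transit time $1$. Edge $e'$ has capacity $1$ and transit time $H-1$. Sending rate $\varepsilon$ into $e$ until time $H-1$, and rate $1-\varepsilon$ into $e'$ until time $1$, delivers $1+b-2\varepsilon$.

Let $R=\varepsilon(H-T_e)$. Every player sends the proportion $\gamma(R)$ into $e$ and the rest into $e'$. Flow then enters $e$ only while $T_e<H$. So everything that departs before time $1$ arrives in time.

Even if one player deviates, $R$ starts at $b-\varepsilon$ and decreases at rate at least $b\gamma(R)$. By (4), both exit times are at least $H$ from time $1$ on. Hence player $j$ receives $d_j$ and cannot receive more. ∎

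For the matching guarantee, call an edge *active* if $T_e<H$. The *proportional strategy* of [1, Equation (6)] splits the supply over the active edges in proportion to their capacities, as long as there are any.

**Theorem 2.** *On parallel edges, a player with market share $a$ who uses the proportional strategy receives at least $\frac{a}{2-a}\,\mathrm{OPT}$, whatever her competitors do.*

*Proof.* The set of active edges only shrinks. Let $\sigma$ be the first time at which its total capacity is less than $a$, and let $r\ge\sigma$ be the first time at which it is empty. The player's payoff is $ar$.

Before time $\sigma$, her inflow rate into each edge is at most its capacity. By (1), $z_e(\sigma)$ is therefore at most the volume that her competitors have sent into $e$. Hence $\sum_ez_e(\sigma)\le(1-a)\sigma$.

During $[\sigma,r)$ she overloads every active edge, so $\nu_eT_e'=f_e^+$ on these edges. Thus $R=\sum_e\nu_e(H-T_e)_+$ decreases at rate at most $1$. Since $R(r)=0$, we obtain $R(\sigma)\le r-\sigma$.

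Counting the optimal flow that departs before and after $\sigma$ separately gives
$$\mathrm{OPT}\le\sigma+\sum_e\nu_e(H-\tau_e-\sigma)_+\le\sigma+R(\sigma)+\sum_ez_e(\sigma)\le r+(1-a)\sigma\le(2-a)r.\qquad∎$$

## 4 Responses in Acyclic Networks

In deeper networks, competitors can watch a player commit flow to a route and then overtake it. In this section we fix a player $j$ and the strategies of her competitors. We write $a=d_j$ and $b=1-a$.

**Arbitrary strategies.** The key idea is to send a fraction $1-q$ of the optimal flow, and to accompany the competitors' flow with further flow of her own. If the competitors overload an edge, the accompanying flow wins enough of its capacity to replace the optimal flow that was delayed. The required amount of accompanying flow grows with the number of edges still to come.

For $q\in(0,1)$ let $\beta_\ell=q^{-\ell}-1$. The next lemma says, with error terms, that the inequality $f_{e,j}\ge(1-q)x_e+\beta_\ell f_{e,-j}$ survives an edge if $\ell$ is lowered by one.

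**Lemma 3.** *For every flow obeying the queue dynamics, every edge $e$ and every $\ell\ge1$,*
$$\int\Big((1-q)x_e(\theta-\tau_e)+\beta_{\ell-1}f^-_{e,-j}(\theta)-f^-_{e,j}(\theta)\Big)_+\mathrm d\theta\;\le\;2\int\Big((1-q)x_e+\beta_\ell f^+_{e,-j}-f^+_{e,j}\Big)_+ .$$

*Proof.* Let $S$ be the integral on the right. The left integrand vanishes for $\theta<\tau_e$. We split the remaining times into two sets.

On the set where $z_e(\theta-\tau_e)=0$, (2) gives $F^-_{e,i}(\theta)=F^+_{e,i}(\theta-\tau_e)$ for every player $i$. Lipschitz functions have equal derivatives almost everywhere on a set where they agree. Since $\beta_{\ell-1}\le\beta_\ell$, this set contributes at most $S$.

On the set where $z_e(\theta-\tau_e)>0$, we have $x_e(\theta-\tau_e)\le\nu_e=f^-_{e,j}(\theta)+f^-_{e,-j}(\theta)$. As $1-q+\beta_{\ell-1}=q\beta_\ell$, the integrand is at most $q(\beta_\ell f^-_{e,-j}-f^-_{e,j})_+$. Substituting $\theta=T_e(\vartheta)$ and using (2) yields
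$$\int(\beta_\ell f^-_{e,-j}-f^-_{e,j})_+\le\int(\beta_\ell f^+_{e,-j}-f^+_{e,j})_+\le S.\qquad∎$$

**Theorem 4.** *In an acyclic network of depth $L$, and for arbitrary strategies of the competitors,*
$$\rho_j^*\ge\big(1-(1-a)^{1/(L+1)}\big)\,\mathrm{OPT}.$$

*Proof.* Let $q=b^{1/(L+1)}$. The rates that player $j$ needs on an edge $e=vw$ and at a node $v$ are
$$N_e=(1-q)x_e+\beta_{h(v)}f^+_{e,-j},\qquad N_v=(1-q)X_v+\beta_{h(v)}A_{v,-j}.$$
For $v\ne t$ we have $N_v=\sum_{e\in\delta_v^+}N_e$.

At $v$ she uses a convex combination of the rules "take edge $e$" and "split as player $i$ does". The ideal weights of these rules are $(1-q)x_e/N_v$ and $\beta_{h(v)}A_{v,i}/N_v$, and they are arbitrary if $N_v=0$. By (3), they send the proportion $N_e/N_v$ into $e$.

To obtain a right-Lipschitz strategy, divide $[0,H)$ into finitely many intervals of length at most $\min_e\tau_e$, and treat them in order. The arrival rates on an interval are determined by the flow before it, and hence so are the ideal weights. We approximate these weights by right-continuous step functions that are nonnegative and sum to $1$. Given $\varepsilon>0$, we can do this with total $L^1$-error at most $\varepsilon$. The resulting strategy is right-Lipschitz because the competitors' strategies are.

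In the induced flow, consider the shortfalls
$$S_e=\int(N_e-f^+_{e,j})_+,\qquad S_v=\int(N_v-A_{v,j})_+ .$$
For $e=vw$ and $N_v>0$ we have $N_e-A_{v,j}N_e/N_v\le(N_v-A_{v,j})_+$. Hence $S_e\le S_v+M\varepsilon$. Since $h(w)\le h(v)-1$, Lemma 3 gives $S_w\le2\sum_{e\in\delta_w^-}S_e$ for every $w\ne s$. At the source,
$$N_s\le1-q+(q^{-L}-1)b=1-b=a,$$
so $S_s=0$. By induction along a topological order, $S_t=O(\varepsilon)$, with a constant that depends only on the network. Finally $\beta_0=0$, so $\rho_j\ge(1-q)\mathrm{OPT}-S_t$. Let $\varepsilon\to0$. ∎

**Continuous strategies.** For the exact bound, the player charges herself a toll for every queue that she joins, and routes so as to minimize these tolls. Her routes affect the queues and the competitors' reactions, so we need a fixed point.

Let $\theta_m=mH/n$ for $m=0,\dots,n$. A *step strategy* $p$ uses a fixed distribution $p_{v,m}$ on $\delta_v^+$ during $[\theta_{m-1},\theta_m)$. For fixed $n$, these strategies form a product of simplices.

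**Lemma 5.** *If the competitors' strategies are continuous, then the functions $T_e$ depend continuously on $p$, in the supremum norm on $[0,H]$.*

*Proof.* Consider a sequence of step strategies converging to $p$. All cumulative flows are $M$-Lipschitz, so every subsequence has a further subsequence along which they converge locally uniformly. The queue lengths and exit times then converge uniformly, and (1) and the first identity of (2) pass to the limit.

The rates converge weak-$*$ in $L^\infty$. By continuity, the proportions in (3) converge pointwise, and hence in $L^1$. So (3) passes to the limit too. By uniqueness, the limit is the flow induced by $p$. ∎

We now define the toll. Let $u(\theta)$ be the value of leaving edge $e$ at time $\theta$. A particle that enters $e$ is credited only with the value $\psi$ of entering once the queue has almost vanished. Its toll is $u\circ T_e-\psi$.

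**Lemma 6.** *Let $u\colon[0,\infty)\to[0,1]$ be continuous and non-increasing with $u(H)=0$, and let $\eta>0$. For an edge $e$, put $\kappa=(\eta-z_e)_+/\eta^2$ and*
$$\psi(\theta)=\int_\theta^Hu(T_e(\vartheta))\,\kappa(\vartheta)\exp\Big(-\int_\theta^\vartheta\kappa\Big)\,\mathrm d\vartheta .$$
*Then $\psi$ is continuous and non-increasing, $0\le\psi\le u\circ T_e$, and*
$$\nu_e\int\big(u(\theta+\tau_e)-\psi(\theta)\big)\,\mathrm d\theta\le\int f_e^+\cdot(u\circ T_e-\psi)+\eta(1+\nu_e).$$

*Proof.* The weight in the integral has total mass at most $1$, and $u\circ T_e$ is non-increasing. This gives $0\le\psi\le u\circ T_e$. Differentiation gives $-\psi'=\kappa\cdot(u\circ T_e-\psi)\ge0$, and $\int(-\psi')\le1$.

Write $o(\theta)=f_e^-(\theta+\tau_e)$. By (2), $\int f_e^+\cdot(u\circ T_e)=\int o(\theta)u(\theta+\tau_e)\,\mathrm d\theta$. Therefore the left side of the claim minus the integral on its right side equals
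$$\int(\nu_e-o(\theta))\big(u(\theta+\tau_e)-\psi(\theta)\big)\,\mathrm d\theta+\int(f_e^+-o)\,\psi .$$
The first integrand vanishes unless $z_e(\theta)=0$. In that case $u(\theta+\tau_e)-\psi(\theta)=-\eta\psi'(\theta)$, so the first integral is at most $\eta\nu_e$.

As $z_e(0)=\psi(H)=0$, the second integral is $\int z_e'\psi=\int z_e\cdot(-\psi')$. This is at most $\eta$, because $\psi'=0$ whenever $z_e\ge\eta$. ∎

With these two lemmas we can prove the sharp guarantee.

**Theorem 7.** *In an acyclic network of depth $L$, if the competitors' strategies are continuous, then*
$$\rho_j^*\ge\frac{a}{1+L(1-a)}\,\mathrm{OPT}.$$

*Proof.* Fix $n$ and $0<\eta<H/2$. The constants in the $O$-terms below depend only on the network and on $a$.

*Labels.* Choose continuous non-increasing functions $\varphi_t$ and $\chi_t$ with values in $[0,1]$ as follows. The function $\varphi_t$ is $1$ until $H-2\eta$ and $0$ from $H-\eta$ on. The function $\chi_t$ is $1$ until $H-\eta$ and $0$ from $H$ on.

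For the flow induced by a step strategy $p$, we define labels backwards from $t$. For $e=vw$, let $\varphi_e$ be the function $\psi$ of Lemma 6 with $u=\varphi_w$, and put
$$\chi_e=\chi_w\circ T_e,\qquad\varphi_v=\max_{e\in\delta_v^+}\varphi_e,\qquad\chi_v=\max_{e\in\delta_v^+}\chi_e .$$
We extend all labels by zero beyond $H$. They are continuous and non-increasing. Roughly, $\chi$ indicates whether a particle can still arrive in time, and $\varphi$ is its value after tolls.

By induction, wherever a $\varphi$-label is positive, the corresponding $\chi$-label is $1$. In particular $\varphi_v\le\chi_v$. It also follows that at every time some edge of $\delta_v^+$ maximizes both labels. Indeed, if $\varphi_v>0$, then any maximizer of $\varphi_e$ has $\chi_e=1$. If $\varphi_v=0$, then every edge maximizes $\varphi_e$.

*The fixed point.* Assign to $p$ the set of step strategies $p'$ such that each $p'_{v,m}$ is supported on edges that maximize both labels at time $\theta_m$. This set is nonempty and convex. By Lemma 5 and induction, the labels depend continuously on $p$ in the supremum norm, so the correspondence has a closed graph. Kakutani's theorem [8] provides a fixed point, and from now on player $j$ uses it.

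Let $u$ stand for $\varphi$ or $\chi$. If she uses $e=vw$ at a time $\theta\in[\theta_{m-1},\theta_m)$, monotonicity gives $u_v(\theta)-u_e(\theta)\le u_v(\theta_{m-1})-u_v(\theta_m)$. Summing over intervals and nodes yields
$$0\le\sum_{e=vw}\int f^+_{e,j}\cdot(u_v-u_e)\le|V|MH/n.\tag{5}$$

*Her own flow.* By (2) and flow conservation,
$$\sum_{e=vw}\int f^+_{e,j}\cdot(u_w\circ T_e-u_v)=\int A_{t,j}u_t-a\int u_s\le\rho_j-a\int u_s .$$
We combine this with (5), first for $u=\chi$ and then for $u=\varphi$:
$$a\int\chi_s\le\rho_j+O(1/n),\tag{6}$$
$$\sum_{e=vw}\int f^+_{e,j}\cdot(\varphi_w\circ T_e-\varphi_e)\le\rho_j-a\int\varphi_s+O(1/n).\tag{7}$$

*The competitors' flow.* Let $K_e=\int f^+_{e,-j}\,\chi_e$ for $e=vw$. By (2), $K_e=\int f^-_{e,-j}\,\chi_w$. Since $\chi_e\le\chi_v$, the difference $\sum_{e\in\delta_v^+}K_e-\sum_{e\in\delta_v^-}K_e$ is at most $0$ for $v\notin\{s,t\}$, and at most $b\int\chi_s$ for $v=s$.

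Multiplying by $h(v)$ and summing over $v$ gives $\sum_{e=vw}(h(v)-h(w))K_e\le Lb\int\chi_s$. All height differences are at least $1$, and $\varphi_w\circ T_e\le\chi_e$. Therefore
$$\sum_{e=vw}\int f^+_{e,-j}\cdot(\varphi_w\circ T_e-\varphi_e)\le\sum_eK_e\le Lb\int\chi_s.\tag{8}$$

*The optimal flow.* Flow conservation for $x$ gives
$$\sum_{e=vw}\int x_e(\theta)\big(\varphi_w(\theta+\tau_e)-\varphi_v(\theta)\big)\,\mathrm d\theta=\int X_t\varphi_t-\int X_s\varphi_s\ge\mathrm{OPT}-2\eta M-\int\varphi_s .$$
The left side does not decrease if we replace $\varphi_v$ by $\varphi_e$. The bracket is then nonnegative, so we may also replace $x_e$ by $\nu_e$. Lemma 6 together with (7) and (8) now yields
$$\mathrm{OPT}\le\rho_j+b\int\varphi_s+Lb\int\chi_s+O(\eta+1/n).$$
Using $\varphi_s\le\chi_s$ and (6), we conclude that
$$\mathrm{OPT}\le\Big(1+\frac{(L+1)b}{a}\Big)\rho_j+O(\eta+1/n)=\frac{1+Lb}{a}\,\rho_j+O(\eta+1/n).$$
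Since $\rho_j\le\rho_j^*$, the theorem follows by letting $\eta\to0$ and $n\to\infty$. ∎

## 5 Worst-Case Nash Equilibria

The proof of Theorem 7 suggests what a worst case looks like: every competing particle should block capacity at all $L$ levels. We construct such a situation and sustain it as an exact equilibrium. Theorem 1 covers $L=1$, so let $L\ge2$.

**The network.** All players have share $a=1/k$. Let $b=1-a\ge1/2$ and $0<\varepsilon\le a^2/4$, and put
$$c=b+4\varepsilon,\qquad B=a(1+4\varepsilon),\qquad y=c-B=b-a+4b\varepsilon .$$
Then $c\le1$, $y\ge2\varepsilon$ and $bc-y=a^2$. Further, let $c_0=1$, let $c_i=b$ for $1\le i\le L-2$, and let $c_{L-1}=c_L=c$.

The nodes are $s=v_0,v_1,\dots,v_L=t$. Put $\tau=\varepsilon^{2-L}$ and $H=L\tau+c/\varepsilon^L$. There are two kinds of edges.

- For $1\le i\le L$, the *main edge* $e_i=v_{i-1}v_i$ has capacity $\varepsilon^i$ and transit time $\tau$.
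- For $0\le i<L$, the *exit* $e_i'=v_it$ has capacity $1$ and transit time $H-i\tau-c_i/\varepsilon^i>0$.

We call $\xi_i(\theta)=\varepsilon^i(\theta-i\tau)$ the *position* at $v_i$. Exits never have a queue, so $e_i'$ delivers in time exactly while $\xi_i<c_i$. In particular, the exits $e_0',\dots,e_{L-2}'$ are useless from time $(L-1)\tau$ on, which is when the first flow can reach $v_{L-1}$.

To bound the optimum, send rate $\varepsilon^i-\varepsilon^{i+1}$ into the path through $e_i'$ during $[0,c_i/\varepsilon^i)$, for every $i<L$. In addition, send rate $\varepsilon^L$ along all main edges during $[0,c/\varepsilon^L)$. This respects the supply and the capacities, and therefore
$$\mathrm{OPT}\ge(1-\varepsilon)\sum_{i=0}^Lc_i\ge(1-\varepsilon)(1+Lb).\tag{9}$$

**The strategy profile.** From the time and the exit times, the players compute
$$Y_i=\varepsilon^i(T_{e_i}-i\tau),\qquad\Delta=\sum_{i=0}^{L-2}(\xi_i-Y_{i+1}).$$
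If $e_i$ has operated at capacity since time $(i-1)\tau$, then $Y_i$ is its cumulative inflow.

At $v_0,\dots,v_{L-2}$, every player takes the main edge. At $v_{L-1}$, she sends into $e_L$ the proportion
$$\begin{cases}\min\{1,\ \gamma(y-Y_L)+\Delta_+/\varepsilon\}&\text{if }\xi_{L-1}<c,\\ 1&\text{otherwise,}\end{cases}\tag{10}$$
with $\gamma$ from (4), and the rest into the exit. These strategies are continuous and right-Lipschitz.

The idea is that the exits may deliver a total volume of $B$. If a player takes an early exit, the others detect this through $\Delta$ and compensate by filling the last main edge. In the next two lemmas, player $j$ uses an arbitrary strategy and all others follow the profile.

**Lemma 8.** *Each $e_i$ operates at capacity from time $(i-1)\tau$ on. At every node other than $t$, at least the fraction $b$ of the arrival rate belongs to the competitors of $j$.*

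*Proof.* For $i\le L-2$, suppose that flow reaches $v_i$ at rate $\varepsilon^i$ from time $i\tau$ on, with competitor share at least $b$. This holds at $s$. The competitors then send at least $b\varepsilon^i\ge\varepsilon^{i+1}$ into $e_{i+1}$, and their share of its inflow is at least $b$. By (2), the hypothesis holds at $v_{i+1}$.

It remains to treat $e_L$. While $Y_L\le y-\varepsilon$, the competitors send all their flow into it, which exceeds its capacity. Once a volume of $y-\varepsilon\ge\varepsilon$ has entered, this keeps the edge busy until $\xi_{L-1}=1\ge c$. From position $c$ on, they again send all their flow into it. ∎

Consequently, once flow reaches $v_i\neq t$, the position $\xi_i$ is the volume that has arrived there. From time $(L-1)\tau$ on, $\Delta$ is the volume that has entered $e'_0,\dots,e'_{L-2}$. Exactly the first $c$ units entering $e_L$ arrive in time. Along the main edges, particles keep the order in which they left $s$.

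**Lemma 9.** *The total volume $Z$ delivered in time by the exits is at most $B$.*

*Proof.* Let $\Delta_0$ be the volume delivered in time by $e_0',\dots,e_{L-2}'$. It enters these exits before any flow reaches $v_{L-1}$, so $\Delta\ge\Delta_0$ whenever (10) is applied.

**Case 1:** $\Delta_0\le\varepsilon$. As a function of the position $\xi_{L-1}$, the volume $Y_L$ grows at rate at least $b\gamma(y-Y_L)$. By (4), we have $Y_L\ge y$ at position $\xi^*=(y+\varepsilon)/b$.

Between positions $\xi^*$ and $c$, the competitors bring a volume of at least $b(c-\xi^*)=a^2-\varepsilon\ge\varepsilon$ to $v_{L-1}$. They send at least the proportion $\Delta_0/\varepsilon$ of it into $e_L$. Hence $Y_L\ge y+\Delta_0$ at position $c$, and
$$Z\le\Delta_0+c-(y+\Delta_0)=B.$$

**Case 2:** $\Delta_0>\varepsilon$. The competitors never take an exit, so $Z$ consists of flow of player $j$. Her flow that departs before time $1$ has volume $a$.

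Her later flow is behind $b$ units of competing flow at every node, so it is too late for $e_0',\dots,e_{L-2}'$. At $v_{L-1}$ it can leave in time only at positions in $[b,c)$. By Lemma 8, she owns at most $4a\varepsilon$ of the volume at these positions. Hence $Z\le a+4a\varepsilon=B$. ∎

**Theorem 10.** *The strategy profile is a Nash equilibrium with total payoff $c+B=1+4\varepsilon(1+a)$.*

*Proof.* If nobody deviates, then $\Delta=0$ whenever (10) is applied. The volume $Y_L$ reaches $y$ by position $\xi^*<c$ and stays there until position $c$. So the last exit delivers $c-y=B$, and $e_L$ delivers $c$. By symmetry, every player receives $a(c+B)>a$.

Now let player $j$ deviate. Consider the particle that enters $e_L$ when $Y_L$ reaches $c$, and let $r$ be its departure time from $s$. Every competing particle that departs before $r$ either takes the last exit at a position below $c$, or is among the first $c$ units on $e_L$. Thus the competitors receive at least $br$, and Lemma 9 gives
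$$\rho_j+br\le c+B.$$

Flow that departs after time $1$ is too late for $e_0',\dots,e'_{L-2}$. Flow that departs after time $r$ reaches $v_{L-1}$ at a position of at least $c$, so it is too late for both $e'_{L-1}$ and $e_L$. Hence $\rho_j\le a\max\{1,r\}$.

If $r\le1$, then $\rho_j\le a$. Otherwise $\rho_j\le ar$, and
$$\rho_j=a\rho_j+b\rho_j\le a(\rho_j+br)\le a(c+B).$$
In neither case does she improve. ∎

The guarantee of Theorem 7 is in fact tight for every share $a\in(0,1)$. For $L\ge2$, take the same network with $b=1-a$ and small $\varepsilon$, and let the competitors always take the main edges. Flow departing after time $c/b>1$ is behind $c$ units of their flow at every node, so it is too late. Thus $\rho_j^*\le ac/b$, which tends to $a$, while (9) still holds. For $L=1$, use the network and the competitors' strategies of Theorem 1 with $b=1-a$.

**The price of anarchy.** We can now combine the bounds.

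**Theorem 11.** *Let $k\ge2$ and $L\ge1$. Consider games with $k$ players, a common source and sink, and an acyclic network of depth at most $L$.*

1. *For Nash equilibria in continuous strategies, the price of anarchy is exactly $1+L(1-1/k)$.*
2. *For $L=1$ and all Nash equilibria, it is exactly $2-1/k$.*
3. *For every $L$ and all Nash equilibria, it satisfies*
$$1+L\Big(1-\frac1k\Big)\le\mathrm{PoA}\le\frac{1}{k\big(1-(1-1/k)^{1/(L+1)}\big)}\le L+1 .$$
*In particular, its supremum over all $k$ is $L+1$.*

*Proof.* The lower bounds follow by letting $\varepsilon\to0$ in Theorem 1 with equal shares, and in Theorem 10 together with (9).

In a Nash equilibrium we have $\rho_j=\rho_j^*$ for all $j$. For the first two statements, we apply Theorem 7 and Theorem 2, respectively. Jensen's inequality with weights $d_j$ gives
$$\frac{\sum_j\rho_j}{\mathrm{OPT}}\ge\sum_j\frac{d_j}{1+L(1-d_j)}\ge\frac1{1+L\big(1-\sum_jd_j^2\big)},\tag{11}$$
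and $\sum_jd_j^2\ge1/k$.

For the third statement we use Theorem 4. The function $d\mapsto1-(1-d)^{1/(L+1)}$ is convex, so the sum of the guarantees is smallest for equal shares. The function also lies above its tangent $d/(L+1)$ at zero, which gives the last inequality. ∎

For continuous strategies, and for all strategies on parallel edges, inequality (11) bounds the inefficiency by $1+L(1-\sum_jd_j^2)$. At fixed depth, these equilibria therefore approach the optimum as the Herfindahl index $\sum_j d_j^2$ approaches $1$.

## 6 Further Research

For fixed $k$ and $L\ge2$, we have not determined the exact price of anarchy when strategies may jump in the exit times. The two bounds in Theorem 11 differ by a factor of less than $2$. Continuity enters the proof of Theorem 7 only through Lemma 5, but a discontinuous competitor can attack whichever route a player happens to prefer. We do not know whether this leads to worse equilibria.

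Both responses in Section 4 use the heights of the nodes. In networks with cycles, a competitor can send the same flow through a bottleneck repeatedly, so new arguments are needed. The same is true for players with different sources or sinks.

Finally, our inefficient equilibria rely on reactions to deviations, and we do not claim that these reactions are optimal once they are triggered. It would be interesting to know how much of the loss remains under subgame perfection.
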